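# On ill-posed systems for which the stochastic projective Landweber–Kaczmarz method saturates at every solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether any condition on the solution can make the stochastic projective Landweber–Kaczmarz (sPLWK) method of Rabelo, Saporito and Leitão (2022 *Inverse Problems* **38** 025003) converge at a prescribed rate beyond $k^{-1/2}$, or beyond $\sqrt\delta$ at noise level $\delta$. For each $N\ge3$ and each rate $\varphi(t)=o(\sqrt t)$, we construct an injective ill-posed system of $N$ operator equations, with $A_iA_i^*=I$, on which none can. For every solution other than the initial guess, the root mean square error is neither $O(\varphi(1/k))$ for exact data nor $O(\varphi(\delta))$ for noisy data. This holds for all fixed positive sampling probabilities, all fixed relaxation sequences bounded away from $0$ and $2$, and all stopping rules. It also holds along almost every path on which the exact data iteration does not terminate. The threshold is sharp, whereas the cyclic method attains $O(\delta^{1-\varepsilon})$ on a dense set of solutions of the same system. With exact projections, and apart from repetitions and termination in one step, each solution admits at most two orderings of the equations with rate $\varphi$. The mean square result for noisy data is also proved for Baire generic systems of $N\ge2$ compact operators.

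Keywords: ill-posed problems, Landweber–Kaczmarz method, stochastic method, saturation, products of projections

## 1. Introduction

Kaczmarz's method [8] visits the equations of a linear system one at a time in a fixed cycle. Since the work of Strohmer and Vershynin [13], it has become common to draw the equations at random instead. Rabelo, Saporito and Leitão [11] applied this idea to the projective Landweber–Kaczmarz (PLWK) method of [10]. Their analysis of the resulting sPLWK method concerns convergence and regularization, and contains no rates.

Rates for ill-posed problems are normally obtained by restricting the solution through a source condition. We show that there are systems on which no such restriction, however strong, gives sPLWK a prescribed rate better than $\sqrt\delta$. The loss is caused by the random order itself.

### 1.1. Problems under consideration

Let $A_i:X\to Y$ be bounded linear operators between Hilbert spaces. We seek a solution $x^\dagger$ of

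$$A_ix=y_i,\qquad i=0,\dots,N-1,\tag{1}$$

from data with a common noise level $\delta$,

$$\|y_i^\delta-y_i\|\le\delta,\qquad i=0,\dots,N-1.\tag{2}$$

We write $\mathbf A=(A_0,\dots,A_{N-1}):X\to Y^N$. In our examples $\mathbf A$ is injective and its range is not closed.

### 1.2. Starting point: known rates and lower bounds

Under the source condition $x^\dagger-x_0\in\mathcal R(\mathbf A^*)$, stochastic gradient type methods attain the root mean square error $O(\sqrt\delta)$. Jin, Lu and Zhang [7] prove this for a priori stopping, and Jin [6] for a discrepancy principle. Saturation under stronger source conditions is studied in [5], where it is avoided, under further assumptions, by taking the initial stepsize small enough.

The closest lower bound we know is due to Berthier, Bach and Gaillard [2, theorem 2]. They consider stochastic gradient descent on infinitely many scalar equations and show that rough rows limit the rate even for smooth solutions. The idea that one random step can create a slowly decaying error is present there. Their bound concerns the mean square error for exact data, and roughness is measured relative to the given sampling law.

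For cyclic projections, Reich and Zalas [12] obtain the rate $k^{-1/2}$ on $\mathcal R(\mathbf A^*)$ and show that this exponent is optimal for that class. However, Badea and Seifert [1] prove that there is always a dense subspace of starting points with superpolynomial convergence. Kopecká and Paszkiewicz [9] construct three projections such that every nonzero starting point has *some* ordering that diverges in norm. Our question is how many orderings can be *fast*.

The model for our statements is the saturation theorem for Tikhonov regularization of a compact operator of infinite rank: a worst case error $o(\delta^{2/3})$ forces $x^\dagger=0$ [3, 4].

### 1.3. Main goals

Given $N\ge3$ and $\varphi(t)=o(\sqrt t)$, we construct one system with $A_iA_i^*=I$ such that the following holds for every $x^\dagger\ne x_0$, under the assumptions of section 2.1.

- With exact projections, at most two orderings without immediate repetitions have error $O(\varphi(1/k))$, leaving aside those that solve (1) in the first step.
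- The root mean square error of sPLWK is neither $O(\varphi(1/k))$ nor $O(\varphi(\delta))$. The same is true of the error along almost every path on which the exact data iteration does not terminate.

On this system sPLWK does attain $o(k^{-1/2})$ and $o(\sqrt\delta)$ for a dense set of solutions, so the threshold is exact. Cyclic PLWK with exact projections attains $O(\delta^{1-\varepsilon})$ for a dense set of solutions. In particular, the theorem of Badea and Seifert has no analogue for random orderings.

We also prove the mean square bound for noisy data for generic systems of $N\ge2$ compact operators.

The systems depend on $\varphi$ and are obtained from Baire's theorem. All lower bounds hold along sequences $k\to\infty$ or $\delta\to0$.

### 1.4. Outline of the manuscript

Section 2 contains the assumptions and two basic estimates. In section 3 we construct the system and treat exact data (theorems 3.7 and 3.8). Section 4 treats noisy data (theorem 4.3), and section 5 treats compact operators (theorem 5.1). Section 6 concludes.

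## 2. The stochastic PLWK method

### 2.1. Main assumptions

Throughout we assume:

(A1) $X$ and $Y$ are real, separable and infinite dimensional, and $y_i=A_ix^\dagger$.

(A2) The relaxation parameters $\theta_k$ are deterministic and lie in $[a,2-a]$ for some $a\in(0,1]$.

(A3) $\gamma>\max_i\|A_i\|$.

(A4) The random indices $I_k$ are independent, with $\mathbb P(I_k=i)=p_i\ge p_{\min}>0$.

(A5) $\varphi:(0,\infty)\to(0,\infty)$ is nondecreasing, and $\psi(t):=\sup_{0<s\le t}\varphi(s)/\sqrt s\to0$ as $t\to0$.

As in [11], neither $x_0$ nor $(\theta_k)$, $\gamma$, $(p_i)$ depends on $\delta$. In sections 3 and 4 we also assume:

(A6) $A_iA_i^*=I$, so that $P_i:=A_i^*A_i$ is an orthogonal projection.

### 2.2. Description of the method

A *control* is a sequence $u=((i_k,\theta_k))_{k\ge0}$ of indices and relaxation parameters. With $x_0^\delta=x_0$ and $r_k=A_{i_k}x_k^\delta-y_{i_k}^\delta$, it generates

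$$x_{k+1}^\delta=x_k^\delta-d_k,\qquad d_k=\theta_k\lambda_kA_{i_k}^*r_k,\tag{3a}$$

$$\lambda_k=\begin{cases}\dfrac{\|r_k\|(\|r_k\|-\delta)}{\|A_{i_k}^*r_k\|^2},&\text{if }\|A_{i_k}^*r_k\|>\gamma\delta,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{3b}$$

A step is *active* in the first case and *skipped* in the second. The choice $i_k=I_k$ is the sPLWK method. Under (A6), the choice $i_k=k\bmod N$ is PLWK, and an independent uniform permutation in each cycle gives the variant PLWKr of [10].

We put $e_k^\delta=x_k^\delta-x^\dagger$ and omit the superscript for exact data. A *streak* is a maximal group of equal consecutive indices. A control is *switching* if it has infinitely many streaks, and an ordering $(i_k)$ is *reduced* if $i_{k+1}\ne i_k$ for all $k$.

The first lemma is the pathwise form of [11, lemma 4.1].

**Lemma 2.1 (Monotonicity).** *For $\delta\ge0$,*

$$\|e_k^\delta\|^2-\|e_{k+1}^\delta\|^2\ge\tfrac a2\|d_k\|^2.\tag{4}$$

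**Proof.** In an active step, (A3) gives $\|r_k\|>\delta$, so $\lambda_k>0$. By (2), $\langle e_k^\delta,A_{i_k}^*r_k\rangle\ge\|r_k\|(\|r_k\|-\delta)$. Hence $\langle e_k^\delta,d_k\rangle\ge\|d_k\|^2/\theta_k$, and the left side of (4) is at least $(2/\theta_k-1)\|d_k\|^2$. □

Under (A6) we have $d_k\in\mathcal R(P_{i_k})$, and $\lambda_k=1-\delta/\|r_k\|$ in active steps. For exact data, with $P=(P_i)$,

$$e_k=T_k^u(P)e_0,\qquad T_k^u(P):=(I-\theta_{k-1}P_{i_{k-1}})\cdots(I-\theta_0P_{i_0}).\tag{5}$$

Each factor has norm at most one. We speak of *exact projections* if all $\theta_k=1$.

**Lemma 2.2 (Noise propagation).** *Let (A6) hold, let $C_1=2(\gamma+1)/a$, and let $s_k$ be the number of streaks in $i_0,\dots,i_{k-1}$. Then*

$$\|e_k^\delta-e_k\|\le C_1\delta\min\{s_k,\sqrt k\}.$$

**Proof.** The difference $\Delta_k=e_k^\delta-e_k$ satisfies

$$\Delta_{k+1}=(I-\theta_kP_{i_k})\Delta_k+\theta_k\xi_k,\qquad \xi_k=A_{i_k}^*\big(y^\delta_{i_k}-y_{i_k}+(1-\lambda_k)r_k\big).$$

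Here $\xi_k\in\mathcal R(P_{i_k})$ and $\|\xi_k\|\le(\gamma+1)\delta$. One streak therefore increases $\|\Delta_k\|$ by at most $2(\gamma+1)\delta\sum_{j\ge0}(1-a)^j=C_1\delta$.

For the second bound, step $k$ changes only $P_{i_k}\Delta_k$, and the Cauchy–Schwarz inequality gives

$$\big(|1-\theta_k|\,\|P_{i_k}\Delta_k\|+\theta_k\|\xi_k\|\big)^2\le\|P_{i_k}\Delta_k\|^2+\frac{\theta_k}{2-\theta_k}\|\xi_k\|^2.$$

Thus $\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2+C_1^2\delta^2$. □

## 3. Exact data case

We first record the rates that can always be attained. Part (a) adapts the dual variable argument of [6, 7], and part (b) is taken from [1].

**Proposition 3.1.** *Let (A6) hold and let $\mathbf A$ be injective.*

*(a) If $e_0$ lies in the dense subspace $\mathcal R(\mathbf A^*)$, then sPLWK satisfies $k\|e_k\|^2\to0$ almost surely and in mean.*

*(b) There is a dense subspace $X_\infty$ such that, for $e_0\in X_\infty$, PLWK with exact projections satisfies $\|e_k\|=O(k^{-s})$ for all $s>0$.*

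**Proof.** (a) From (5),

$$\mathbb E\|e_k\|^2-\mathbb E\|e_{k+1}\|^2\ge a\,p_{\min}\sum_i\mathbb E\|P_ie_k\|^2.\tag{6}$$

Write $e_0=\sum_iw_{0,i}$ with $w_{0,i}\in\mathcal R(P_i)$. In step $k$, subtract $\theta_kP_{I_k}e_k$ from the term with index $I_k$, so that $e_k=\sum_iw_{k,i}$ for all $k$. For $\Phi_k=\sum_i\|w_{k,i}\|^2/p_i$ we get

$$\mathbb E\Phi_{k+1}=\mathbb E\Phi_k-2\theta_k\mathbb E\|e_k\|^2+\theta_k^2\sum_i\mathbb E\|P_ie_k\|^2.$$

The last term is summable by (6), so $\sum_k\mathbb E\|e_k\|^2<\infty$. Both assertions follow because $\|e_k\|$ is nonincreasing.

(b) By [1, theorem 4.3], the powers of a product of finitely many orthogonal projections converge superpolynomially, on a dense subspace, to the projection onto the intersection of their ranges. Apply this to the complexifications of the $I-P_i$ and take real parts. □

The construction has two stages. We first make the total correction contributed by each equation depend on the ordering. We then tilt the equations by a small angle $\alpha$. This copies the corrections, multiplied by $\alpha$, into directions that take about $\alpha^{-2}$ steps to remove. An initial error may cancel the copy made by one ordering, but it cannot cancel two different copies.

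A *test* is a triple $(u^1,u^2,u^3)$ of switching controls with pairwise different $i_0$ and the same $\theta_0$, such that either $\theta_0=1$ or the three controls coincide for $k\ge1$.

For $n\ge2$, let $\mathcal U_n$ be the set of controls with all $\theta_k\in[1/n,2-1/n]$ and $i_{k+1}\ne i_k$ for $k\ge1$. An *$n$-test* is a test in $\mathcal U_n^3$. The $n$-tests form a compact metrizable set in the product topology.

Fix an orthonormal basis of $X$, and let $F_n$ be the projection onto the span of its first $n$ vectors. The set

$$D_n=\{e\in X:\ \|e\|\le n,\ \|F_ne\|\ge1/n\}$$

is weakly compact, and every $e\neq0$ lies in $D_n$ for all large $n$. For any space $H$, we denote by $\iota_i:H\to H^N$ the embedding as the $i$th coordinate.

**Lemma 3.2 (Separation of controls).** *Let $N\ge3$ and $n\ge2$. Let $G_i:\mathbb R^r\to V_0$ be isometries into a finite dimensional space, let $V=V_0\oplus(\mathbb R^r)^N$, and put*

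$$G_i(t)w=(\cos t\,G_iw,\ \sin t\,\iota_iw),\qquad R_i(t)=I-G_i(t)G_i(t)^T.$$

*Let $J\subset(0,\pi/2)$ be a compact interval of positive length. On $H=L^2(J;V)$ define the projections $(S_ih)(t)=R_i(t)h(t)$.*

*(a) There is $\rho\in(0,1)$ such that*

$$\|(I-\theta'S_j)(I-\theta S_i)\|\le\rho\quad\text{for }i\ne j,\ \ \theta,\theta'\in[1/n,2-1/n].\tag{7}$$

*(b) The operator*

$$W_u=\sum_{k\ge0}\theta_k\,\iota_{i_k}S_{i_k}T_k^u(S):H\to H^N\tag{8}$$

*is norm continuous in $u\in\mathcal U_n$. For every $n$-test, $W_{u^1}h=W_{u^2}h=W_{u^3}h$ implies $h=0$.*

**Proof.** (a) For $t\in(0,\pi)$ and $i\neq j$ we have $\|G_j(t)^TG_i(t)\|\le\cos^2t<1$. So the kernels of $R_i(t)$ and $R_j(t)$ intersect trivially. The product $(I-\theta'R_j(t))(I-\theta R_i(t))$ preserves the norm of a vector only if that vector lies in both kernels. Since $V$ is finite dimensional, the product has norm less than one. By compactness, the bound is uniform in $\theta,\theta'$ and locally uniform in $t$.

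(b) By (7), the series (8) converges geometrically and uniformly in $u$, which gives continuity. The operator $W_u$ is multiplication by a matrix $W_u(t):V\to V^N$, defined by the same series with $R_i(t)$ in place of $S_i$.

The matrices $R_i(t)$ are entire in $t$, and the strict bound from (a) persists in a complex neighbourhood of each $t\in(0,\pi)$. Hence $W_u(t)$ is real analytic on $(0,\pi)$. Given an $n$-test, put

$$\Gamma(t)=\big(W_{u^1}(t)-W_{u^2}(t),\ W_{u^1}(t)-W_{u^3}(t)\big):V\to V^N\oplus V^N.$$

We claim that $\Gamma(\pi/2)$ is injective. At $t=\pi/2$, the space $V_0$ and each of the $N$ copies of $\mathbb R^r$ reduce all the $R_i$. It therefore suffices to consider $h\ne0$ in one of these summands.

On that summand, all but at most one of the $R_i$ equal the identity. So two of the three controls begin with indices $i\ne j$ for which $R_i$ and $R_j$ are the identity there. If $u$ is the one beginning with $i$, and $u'$ is $u$ without its first step, then

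$$W_uh=\theta_0\,\iota_ih+(1-\theta_0)W_{u'}h.$$

By the definition of a test, the last term is the same for both controls. The two values thus differ by $\theta_0(\iota_i-\iota_j)h\ne0$, which proves the claim.

The analytic function $\det\big(\Gamma(t)^T\Gamma(t)\big)$ is therefore not identically zero, and it has finitely many zeros in $J$. Multiplication by $\Gamma(t)$ is thus injective on $H$. □

We say that an $N$-tuple $P$ of orthogonal projections on $X$ has *property* $(\mathrm P_n)$ if the following two conditions hold.

(i) There are $\beta,\kappa\in(0,1]$ and an integer $K\ge n$ with

$$nK\beta\le1,\qquad n\,\psi(n\beta)\le\kappa,\tag{9}$$

such that, for every $n$-test and every $e\in D_n$, one of the three vectors $z=T_K^{u^l}(P)e$ satisfies

$$\|z\|\ge\kappa\beta,\qquad\max_i\|P_iz\|\le\beta\|z\|.\tag{10}$$

(ii) $\mathcal N(P_i)\cap\mathcal R(P_j)=\{0\}$ for all $i,j$, and no $e\in D_n$ is annihilated by all the $P_i$.

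A *model* is an $N$-tuple $R$ of orthogonal projections of equal rank on a finite dimensional space. Let $R^\infty$ denote the direct sum of countably infinitely many copies of $R$. Let $\mathcal S_0$ consist of the tuples on $X$ that are unitarily equivalent to $(R_i^\infty\oplus I_{\ell^2}\oplus0_{\ell^2})_i$ for some model $R$. Its closure $\mathcal S$ in the metric $\max_i\|P_i-P_i'\|$ is a nonempty complete metric space.

**Lemma 3.3.** *Let $N\ge3$ and $n\ge2$. Property $(\mathrm P_n)$ holds on a dense open subset of $\mathcal S$.*

**Proof.** Let $\bar P\in\mathcal S_0$. We find an open ball of $\mathcal S$, arbitrarily close to $\bar P$, on which $(\mathrm P_n)$ holds.

*Step 1. A separating system near $\bar P$.*

Inside the summands $I_{\ell^2}$ and $0_{\ell^2}$, choose closed subspaces $X_1$ and $X_0$ respectively. Take them orthogonal to $F_nX$, and of infinite dimension and codimension in those summands. Then

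$$X=H\oplus X_1\oplus X_0,\qquad F_nX\subset H.$$

Let $V_0$ be the space of the model $R\oplus0_{\mathbb R}$, and let $G_i:\mathbb R^r\to V_0$ be isometries onto the kernels of its projections. For any interval $J$ as in lemma 3.2, we can identify $H$ with $L^2(J;V)$ so that $\bar P_i$ acts as the constant matrix $R_i(0)$.

After an arbitrarily small change of the isometries $G_i$, all $G_j^TG_i$ are invertible. Indeed, $\prod_{i,j}\det(G_j^TG_i)$ is a nonzero polynomial in the matrix entries, and $G(G^TG)^{-1/2}$ is an isometry for injective $G$.

Take $J=[t_0,2t_0]$ with $t_0$ small. Then $P_i^0=S_i\oplus I\oplus0$ is as close to $\bar P_i$ as we wish. We now fix $P^0$, and enlarge $\rho$ so that (7) holds for $P^0$ on $H\oplus X_1$.

The quantity $\max_{l,l'}\|W_{u^l}h-W_{u^{l'}}h\|$ is sequentially lower semicontinuous when the $n$-test converges and $h\in H\cap D_n$ converges weakly. By lemma 3.2 and compactness, it has a lower bound $\sigma>0$ over all $n$-tests and all $h\in H\cap D_n$.

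*Step 2. Tilting the equations.*

Write $X_0=H^N\oplus X_0'$ with $X_0'$ infinite dimensional. For small $\alpha>0$, define isometries

$$U_i:H\to H\oplus H^N,\qquad U_ih=(\cos\alpha\,h,\ \sin\alpha\,\iota_ih).$$

Let $P_i^\alpha$ equal $U_iS_iU_i^*$ on $H\oplus H^N$, the identity on $X_1$, and zero on $X_0'$. On $H\oplus H^N$ this is multiplication by a continuous family of models. Approximating that family by step functions of $t$ shows that $P^\alpha\in\mathcal S$.

Let $P\in\mathcal S$ be any tuple with $\max_i\|P_i-P_i^\alpha\|<\alpha^2$. Then $\|P_i-P_i^0\|\le3\alpha$. Put $K=2\lceil\alpha^{-1/4}\rceil+1$. For $u\in\mathcal U_n$ and $e\in D_n$, write $z_k=T_k^u(P)e$. The estimates below are uniform in $P$, $u$ and $e$ as $\alpha\to0$.

*Step 3. A lower bound for $\|z_K\|$.*

Let $\Pi_H$ and $\Lambda$ be the projections of $X$ onto $H$ and $H^N$. We have

$$\Lambda P_i=\alpha\,\iota_iS_i\Pi_H+O(\alpha^2),\qquad\|T_k^u(P)-T_k^u(P^0)\|\le6k\alpha.$$

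With $h=\Pi_He\in H\cap D_n$, it follows that

$$\Lambda z_K=\Lambda e-\sum_{k<K}\theta_k\Lambda P_{i_k}z_k=\Lambda e-\alpha W_uh+O\big(K^2\alpha^2+\alpha\rho^{K/2}\big).$$

The remainder is $o(\alpha)$, and $\Lambda e$ does not depend on $u$. By the definition of $\sigma$, for small $\alpha$ every $n$-test contains a control with

$$\|z_K\|\ge\sigma\alpha/3.\tag{11}$$

*Step 4. An upper bound for the residuals.*

Let $b_k$ and $c_k$ be the norms of the components of $z_k$ in $H\oplus X_1$ and in $X_0$. For $k\ge1$ the indices $i_k$ and $i_{k+1}$ differ. Comparing these two steps with those of $P^0$ gives

$$b_{k+2}\le\rho b_k+12\alpha(b_k+c_k),\qquad c_{k+2}\ge c_k-12\alpha(b_k+c_k).$$

Put $\rho_1=(1+\rho)/2$ and $M=24/(1-\rho_1)$. For small $\alpha$,

$$\begin{aligned}b_{k+2}-M\alpha c_{k+2}&\le(\rho+12\alpha+12M\alpha^2)\,b_k-(M-12-12M\alpha)\,\alpha c_k\\&\le\rho_1(b_k-M\alpha c_k).\end{aligned}$$

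Iterating from $k=1$ yields $b_K\le M\alpha\|z_K\|+n\rho_1^{(K-1)/2}$, and the last term is $o(\alpha^2)$. Whenever (11) holds, we therefore have

$$\|P_iz_K\|\le b_K+3\alpha\|z_K\|\le(M+4)\alpha\|z_K\|.$$

This is (10) with $\beta=(M+4)\alpha$ and $\kappa=\min\{1,\sigma/(3M+12)\}$. Since $\kappa$ does not depend on $\alpha$, conditions (9) and $K\ge n$ hold for small $\alpha$.

*Step 5. Condition (ii).*

For $t\in J$ all matrices $G_j(t)^TG_i(t)$ are invertible, so $\mathcal N(R_i(t))\cap\mathcal R(R_j(t))=\{0\}$. By compactness of $J$, we get $P_i^0+(I-P_j^0)\ge cI$ for some $c>0$.

Moreover, (7) with $\theta=\theta'=1$ gives $\|S_0h\|+\|S_1h\|\ge(1-\rho)\|h\|$. Hence $\|P_0^0e\|+\|P_1^0e\|\ge(1-\rho)/n$ on $D_n$. For small $\alpha$, both lower bounds hold for $P$ with half the constants, and (ii) follows. □

**Proposition 3.4 (The system).** *For $N\ge3$ there is a system satisfying (A6) whose projections have $(\mathrm P_n)$ for all $n\ge2$. Its operator $\mathbf A$ is injective and has nonclosed range.*

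**Proof.** Lemma 3.3 and Baire's theorem give a tuple $P\in\mathcal S$ with all the properties $(\mathrm P_n)$. Each $P_i$ is a norm limit of projections of infinite rank, so it has infinite rank. Let $A_i^*$ be an isometry of $Y$ onto $\mathcal R(P_i)$. Then $\mathbf A$ is injective by (ii), and it is not bounded below by (9) and (10). □

We fix this system until the end of section 4, together with constants $\beta_n,\kappa_n,K_n$ from $(\mathrm P_n)$. Note that $\beta_n\le n^{-2}$.

Given $e_0$, a control is *trapped at stage $n$* if, for some $k$ with $s_k\le2K_n$, the vector $z=e_k$ satisfies (10) with $\beta_n,\kappa_n$. In that case we take the least such $k$ and put $f_n=\|e_k\|$. The control *stalls* if it is trapped at infinitely many stages. These are Borel conditions on the ordering.

**Lemma 3.5.** *Let $k_n=\lfloor a/(8\beta_n^2)\rfloor$. For all $n$ beyond a threshold depending only on $a$, a control trapped at stage $n$ satisfies $\|e_{k_n}\|\ge\frac{\sqrt a}{8}\,n\,\varphi(1/k_n)$. In particular, every stalling control satisfies*

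$$\limsup_{k\to\infty}\frac{\|e_k\|}{\varphi(1/k)}=\infty.\tag{12}$$

**Proof.** Let $z=e_k$ be the trapping vector. Since $d_j\in\mathcal R(P_{i_j})$,

$$|\langle d_j,z\rangle|\le\beta_nf_n\|d_j\|.\tag{13}$$

By (4), $\sum_{j\ge k}\|d_j\|^2\le2f_n^2/a$. Hence

$$\langle e_{k+k_n},z\rangle\ge f_n^2\big(1-\beta_n\sqrt{2k_n/a}\big)\ge f_n^2/2,$$

and monotonicity gives $\|e_{k_n}\|\ge f_n/2\ge\kappa_n\beta_n/2$. For large $n$ we have $1/k_n\le16\beta_n^2/a\le n\beta_n$. Then (9) gives $\varphi(1/k_n)\le4\beta_n\kappa_n/(n\sqrt a)$. □

**Lemma 3.6.** *Suppose that three controls satisfying (A2) share their first $m$ steps, that $e_m\ne0$, and that their remaining parts form a test. For every $n$ beyond a threshold depending only on $m$, $e_m$ and $a$, one of the three is trapped at stage $n$. In particular, one of them stalls.*

**Proof.** In each remaining part, keep the first step and merge every later streak into a single step. The merged parameter is defined by $1-\theta=\prod(1-\theta_k)$, so it lies in $[a,2-a]$. The errors of the merged control form a subsequence of the original errors.

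Let $n\ge\max\{2,m,1/a\}$ be so large that $e_m\in D_n$. The merged controls form an $n$-test. By $(\mathrm P_n)$, one of the original controls reaches (10) within $m+K_n\le2K_n$ streaks. □

We can now state the main results for exact data.

**Theorem 3.7 (At most two fast orderings).** *Consider the system of proposition 3.4 with exact projections, and let $x^\dagger\ne x_0$. Among the reduced orderings with $e_1\ne0$, all but at most two stall, and hence satisfy (12). Two different exceptions cannot have the same first index.*

**Proof.** If $k\ge1$ and $e_{k+1}=0$, then $e_k\in\mathcal N(P_{i_{k-1}})\cap\mathcal R(P_{i_k})=\{0\}$. So $e_1\ne0$ implies $e_k\ne0$ for all $k$.

Let two such orderings $(i_k)$ and $(i'_k)$ first differ at a position $m\ge1$. The indices $i_{m-1},i_m,i'_m$ are pairwise different. Form a third ordering from $(i_k)$ by inserting another copy of $i_{m-1}$ at position $m$. This changes neither the errors nor the number of streaks, so the third ordering stalls if and only if $(i_k)$ does. By lemma 3.6, one of the two given orderings stalls.

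Thus each first index admits at most one exception. Three exceptions would have different first indices and would form a test, contrary to lemma 3.6 with $m=0$. □

**Theorem 3.8 (Saturation for exact data).** *Consider the system of proposition 3.4, and let $x^\dagger\ne x_0$.*

*(a) For sPLWK, almost surely either $e_k=0$ for some $k$, or the control stalls and (12) holds. The first alternative is impossible if all $\theta_k\ne1$. With exact projections it occurs only if $e_1=0$.*

*(b) For sPLWK, $\limsup_{k\to\infty}\mathbb E\|e_k\|^2/\varphi(1/k)^2=\infty$.*

*(c) For PLWKr with exact projections, almost surely either $e_1=0$, or the control stalls and (12) holds.*

**Proof.** (a) Let $\Omega_0$ be the event that $e_k\neq0$ for all $k$ and the control does not stall. Let $\mathcal F_m$ be generated by $I_0,\dots,I_{m-1}$, and fix values of these indices with $e_m\ne0$.

Almost every tail $(I_{m+1},I_{m+2},\dots)$ is switching. For each such tail, lemma 3.6 shows that one of the values $I_m\in\{0,1,2\}$ produces a stalling control. By independence, $\mathbb P(\Omega_0\mid\mathcal F_m)\le1-p_{\min}$. This bound is trivial when $e_m=0$.

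By Lévy's zero-one law, $\mathbb P(\Omega_0\mid\mathcal F_m)\to1_{\Omega_0}$ almost surely. Hence $\mathbb P(\Omega_0)=0$. The statements on termination follow from the invertibility of $I-\theta P_i$ for $\theta\ne1$, and from the first paragraph of the preceding proof.

(b) For $m=0$, the threshold in lemma 3.6 does not depend on the tail. The same conditioning therefore gives

$$\mathbb P(\text{trapped at stage }n)\ge p_{\min}\quad\text{for all large }n.\tag{14}$$

Now apply lemma 3.5 at the deterministic times $k_n$.

(c) With exact projections, deleting immediate repetitions does not affect stalling. Fix a reduced ordering. Given the previous cycles, at most two permutations for the next cycle are compatible with it: one that begins by repeating the last index and one that does not. Since $2/N!<1$, each reduced ordering arises with probability zero. Now apply theorem 3.7. □

**Remark 3.9 (Two exceptions occur).** Choose $z\in X_\infty$ with $e_0:=(I-P_0)z\ne0$. From this $e_0$, the cyclic orderings beginning with $0$ and with $1$ both converge superpolynomially without terminating. So the number two in theorem 3.7 cannot be lowered, for instance when $\varphi(t)=t$.

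**Remark 3.10 (Three equations are needed under (A6)).** Let $N=2$ and let $\mathbf A$ be injective. Put $B=P_0+P_1$. The operator $C=(P_0-P_1)^2=B(2I-B)$ commutes with both projections. On its spectral subspace for $[1/m,1]$ we have $B\ge C/2\ge I/(2m)$. On $\mathcal N(C)$, injectivity forces $P_0=P_1=I$. By (6), $\mathbb E\|e_k\|^2$ decays geometrically for a dense set of $e_0$.

## 4. Regularization properties

We again begin with the attainable rates. The stopping index $k_\delta^*=\lceil1/\delta\rceil$ is admissible in the sense of [11], since $k^*_\delta\to\infty$ and $\delta^2k_\delta^*\to0$.

**Proposition 4.1.** *Let (A6) hold and let $\mathbf A$ be injective. The following estimates hold uniformly over the data in (2).*

*(a) If $e_0\in\mathcal R(\mathbf A^*)$, then sPLWK satisfies $\|e^\delta_{k_\delta^*}\|^2=o(\delta)$ almost surely and in mean.*

*(b) If $e_0\in X_\infty$, then PLWK with exact projections satisfies $\|e^\delta_{k_\delta^*}\|=O(\delta^{1-\varepsilon})$ for all $\varepsilon\in(0,1)$.*

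**Proof.** Lemmas 2.1 and 2.2 give $\|e^\delta_{k_\delta^*}\|\le\|e_k\|+C_1\delta\sqrt k$ for every $k\le k_\delta^*$. We combine this with proposition 3.1. For (a), take $k=\lfloor\varepsilon/\delta\rfloor$, let $\delta\to0$, and then let $\varepsilon\to0$. For (b), take $k=\lfloor\delta^{-\varepsilon}\rfloor$ and $s=1/\varepsilon$. □

Our lower bounds hold even for the most favourable data and stopping index. For a given control, put

$$\mathcal E(\delta)=\inf\big\{\|e_k^\delta\|:\ k\ge0,\ y^\delta\text{ satisfies (2)}\big\}.$$

**Lemma 4.2.** *Let $L=32/(a^2(\gamma-1))$, and let $n\ge\max\{8C_1L,\,2L\|e_0\|\}$. If a control is trapped at stage $n$ and $L\beta_nf_n\le\delta\le2L\beta_nf_n$, then*

$$\frac{\mathcal E(\delta)^2}{\varphi(\delta)^2}\ge\frac{n^2}{32L}\cdot\frac{f_n}{\kappa_n\beta_n}.\tag{15}$$

**Proof.** Let $z=e_k$ be the trapping vector, and take any data satisfying (2). By lemma 2.2 and (9),

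$$\|e_k^\delta-z\|\le2C_1K_n\delta\le4C_1Lf_n/n\le f_n/2.$$

Hence $\langle e_k^\delta,z\rangle\ge f_n^2/2$ and $\|e_k^\delta\|\le2f_n$.

An active step of the noisy iteration has length $\theta_j(\|r_j\|-\delta)\ge a(\gamma-1)\delta$. So (4) bounds the whole remaining path:

$$\sum_{j\ge k}\|d_j\|\le\frac{2\|e_k^\delta\|^2}{a^2(\gamma-1)\delta}\le\frac{f_n}{4\beta_n}.$$

Inequality (13) holds for these steps as well. Thus $\langle e_j^\delta,z\rangle\ge f_n^2/4$ for all $j\ge k$, and monotonicity gives $\mathcal E(\delta)\ge f_n/4$.

Finally, $\delta\le2L\beta_n\|e_0\|\le n\beta_n$. By (9), $\varphi(\delta)^2\le\delta\kappa_n^2/n^2\le2L\beta_n\kappa_nf_n/n^2$, and (15) follows. □

**Theorem 4.3 (Saturation for noisy data).** *Consider the system of proposition 3.4, and let $x^\dagger\ne x_0$.*

*(a) Every stalling control satisfies $\limsup_{\delta\to0}\mathcal E(\delta)/\varphi(\delta)=\infty$. In particular, this holds along almost every sPLWK path on which the exact data iteration does not terminate.*

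*(b) The sPLWK method satisfies*

$$\limsup_{\delta\to0}\ \frac1{\varphi(\delta)^2}\ \inf_{y^\delta}\ \mathbb E\Big[\inf_{k\ge0}\|x_k^\delta-x^\dagger\|^2\Big]=\infty,\tag{16}$$

*where the outer infimum is over all data satisfying (2).*

**Proof.** (a) At the stages where the control is trapped, take $\delta=L\beta_nf_n$. These values tend to zero, and the right side of (15) is at least $n^2/(32L)$. The last assertion follows from theorem 3.8(a).

(b) Let $n$ be large. By (14), there is an integer $j\ge0$ such that, with probability at least $2^{-j-1}p_{\min}$, the control is trapped at stage $n$ and

$$2^j\le f_n/(\kappa_n\beta_n)<2^{j+1}.$$

On this event, lemma 4.2 applies to the deterministic value $\delta=2^{j+1}L\kappa_n\beta_n^2$. For this $\delta$, the expression in (16) is at least $p_{\min}n^2/(64L)$. Moreover, $\delta\le2L\beta_n\|e_0\|\to0$. □

## 5. Systems of compact operators

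We now drop (A6). For compact operators, the stepsize (3b) depends nonlinearly on the error even for exact data. The proof below uses the test $\|A_i^*r_k\|>\gamma\delta$ of [11] to keep this stepsize bounded at the relevant noise levels. The tilting argument then works with only two equations.

**Theorem 5.1 (Generic saturation).** *Let $N\ge2$. In the Banach space of $N$-tuples of compact operators from $X$ to $Y$, there is a dense $G_\delta$ set, depending on $\varphi$, with the following property. For each of its members, all $A_i$ are injective, and sPLWK satisfies (16) for every $x^\dagger\ne x_0$ and all parameters as in (A2)–(A4).*

**Proof.** Fix $n\ge2$, and consider parameters with

$$a\ge1/n,\qquad p_{\min}\ge1/n,\qquad(1+1/n)\max_i\|A_i\|\le\gamma\le n.\tag{17}$$

By Baire's theorem, it suffices to find a dense open set of tuples such that, for every $e_0\in D_n$, we have $A_ie_0\ne0$ for all $i$, and there is $\delta\in(0,1/n)$ with

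$$\mathbb E\Big[\inf_k\|e_k^\delta\|^2\Big]\ge n\,\varphi(\delta)^2\tag{18}$$

for all data in (2) and all parameters in (17).

Let $V\supset F_nX$ be finite dimensional, with orthogonal projection $\Pi_V$, and let $B_i:V\to Y$ be injective. Tuples of the form $(B_i\Pi_V)$ are dense. Fix one, identify $V^N$ with a subspace of $V^\perp$, and define isometries

$$U_i:V\to X,\qquad U_ih=\cos\alpha\,h+\sin\alpha\,\iota_ih.$$

We show that, for small $\alpha$, every tuple with $\|A_i-B_iU_i^*\|<\alpha^3$ has the required property.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$ and $(B_i)$. Write $e_k^\delta=h_k+v_k$ with $h_k\in V$ and $v_k\in V^\perp$. We have $\|e_k^\delta\|\le n$ by (4), and $\|h_0\|\ge1/n$. In particular, $A_ie_0=B_ih_0+O(\alpha)\ne0$.

*Step 1. A single step, for $\delta\ge\alpha^2$.*

Put $i=i_k$, $e=e_k^\delta$ and $g=U_i^*e$. Then

$$A_ie=B_ig+O(\alpha^3),\qquad A_i^*A_ie=U_iB_i^*B_ig+O(\alpha^3),$$

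and both main terms have norm $\asymp\|g\|$. If the step is skipped, then $\|A_i^*A_ie\|\le2\gamma\delta$, so $\|g\|\lesssim\delta$.

If the step is active, then $\|r_k\|>(1+1/n)\delta$ by (17). Together with (2) and (3b), this gives

$$\frac{\|r_k\|}{n+1}\le\|r_k\|-\delta\le\|A_ie\|\le2\|r_k\|,\qquad\|A_i^*A_ie\|\le2\|A_i^*r_k\|\le2n\|r_k\|.$$

Since $\alpha^3\le\alpha\delta$, we get $\|g\|\gtrsim\delta$, and each of $\|r_k\|$, $\|r_k\|-\delta$ and $\|A_i^*r_k\|$ is $\asymp\|g\|$. Therefore

$$\lambda_k\asymp1,\qquad\|d_k\|\asymp\|g\|\gtrsim\delta.\tag{19}$$

Also, $d_k$ lies within $O(\alpha^3\|d_k\|)$ of $\mathcal R(U_i)$. Consequently,

$$v_k-v_{k+1}=\alpha\,\iota_i(h_k-h_{k+1})+O(\alpha^3\|d_k\|),\qquad\|v_k-v_{k+1}\|\le2\alpha\|d_k\|.\tag{20}$$

*Step 2. The length of the path.*

Suppose that $\alpha\|v_k\|\le\varepsilon\delta$, where $\varepsilon\in(0,1]$ is chosen below. Then $\|h_k\|\le2(\|g\|+\delta)$. So $\|h_k\|\lesssim\delta$ in a skipped step, and $\|h_k\|\lesssim\|d_k\|$ in an active step.

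By (19), we can fix $\varepsilon$, independently of $\alpha$, so that (4) and (20) give

$$\|h_k\|^2-\|h_{k+1}\|^2\ge\frac{\|d_k\|^2}{2n}-4\varepsilon\delta\|d_k\|\ge\frac{\|d_k\|^2}{4n}.$$

In an active step, divide by $\|h_k\|+\|h_{k+1}\|\lesssim\|d_k\|$. We obtain constants $C_2\ge1$ and $q\in(0,1)$ such that

$$\|d_k\|\le C_2\big(\|h_k\|-\|h_{k+1}\|\big)\tag{21}$$

in every step, and $\|h_{k+1}\|\le q\|h_k\|$ in active steps.

Now set

$$f=\|v_0\|+2C_2n\alpha,\qquad\delta=\alpha f/\varepsilon,$$

so that $\alpha^2\le\delta\lesssim\alpha$. Induction with (20) and (21) gives $\|v_k-v_0\|\le2C_2n\alpha$, and hence $\alpha\|v_k\|\le\varepsilon\delta$, for all $k$. Thus the estimates of this step hold for all $k$. The path has finite length, and $v_k$ converges to some $v_\infty$.

*Step 3. Two competing initial streaks.*

Suppose that the first $m$ indices all equal $i$. Either all these steps are active or one is skipped, so $\|h_m\|\lesssim q^m+\alpha$. Sum (20) over $k<m$, and use (20) and (21) for $k\ge m$. Whatever the later indices are,

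$$\|v_\infty-(v_0-\alpha\,\iota_ih_0)\|\lesssim\alpha(q^m+\alpha).$$

Fix $m$, independently of $\alpha$, so that the left side is at most $\alpha/(4n)$ for small $\alpha$.

Since $\|\iota_0h_0-\iota_1h_0\|\ge1/n$, some $i\in\{0,1\}$ satisfies $\|v_0-\alpha\iota_ih_0\|\ge\alpha/(2n)$. With probability at least $n^{-m}$, the first $m$ indices equal this $i$. On that event,

$$\|v_\infty\|\ge\frac{\alpha}{4n},\qquad f\le\|v_\infty\|+4C_2n\alpha\lesssim\|v_\infty\|.$$

By monotonicity, $\inf_k\|e_k^\delta\|^2\ge\|v_\infty\|^2\gtrsim\alpha f\gtrsim\delta$. So the left side of (18) is at least $c\delta$, with $c>0$ independent of $\alpha$. Since $\delta\lesssim\alpha$, assumption (A5) gives (18) for small $\alpha$. □

## 6. Conclusions

Under (A6), the rates $o(k^{-1/2})$ and $o(\sqrt\delta)$ are the limit of a general convergence rate theory for sPLWK with three or more equations. They hold on a dense set of solutions of every injective system. For each prescribed improvement, there is a system on which no solution other than $x_0$ attains it in mean square (theorems 3.8 and 4.3). On that system the cyclic method is superpolynomially fast for a dense set of solutions. Theorem 3.7 explains the difference: with exact projections a solution has at most two nonterminating fast reduced orderings, and a random order misses them.

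For generic compact systems, the mean square barrier at $\sqrt\delta$ already appears with two equations (theorem 5.1). Landweber iteration on the same systems attains $O(\delta^{2\mu/(2\mu+1)})$ whenever $e_0\in\mathcal R((\mathbf A^*\mathbf A)^\mu)$, for every $\mu>0$ [3]. In the compact case we have proved neither an almost sure version nor a matching upper bound. Our results also do not cover relaxation parameters that tend to zero with $\delta$.
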